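\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Nowhere equivalence and regular conditional distributions of correspondences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a complete atomless probability space and an infinite Polish range space, Otsuka proved that nowhere equivalence to a given sub-$\sigma$-algebra is equivalent to each of five properties of regular conditional distributions of correspondences: convexity, closedness, compactness, preservation of closed graphs, and realization of all transition probabilities. We give a short proof of the whole theorem from textbook facts, with no countable-generation assumption. The conditional distributions of selections are described through the orthogonal projection of a bounded closed convex set in a Hilbert space, and the first four properties are read off from this description. The proof also shows that preservation of closed graphs, over a metric parameter space, needs no dominating compact-valued correspondence.
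\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This paper concerns the set of conditional distributions of the measurable selections of a correspondence. One would like this set to be convex, closed or compact, and to inherit a closed graph when the correspondence depends on a parameter. Atomlessness of the underlying space is not enough, even for unconditional distributions. In that case Sun \cite{Sun} obtained such properties on atomless Loeb spaces, and Keisler and Sun \cite{KS} showed that they characterize saturated spaces.

He and Sun \cite{HS} let the selections be measurable for a $\sigma$-algebra $\mathcal T$ and the correspondence for a smaller one, $\mathcal F$. For countably generated $\mathcal F$ and an uncountable Polish range space, they characterized the regularity of both distributions and conditional distributions by the nowhere equivalence condition of \cite{HSS}. Otsuka \cite[Theorem~3]{Ots} then proved the conditional characterization, with closed graphs in place of upper hemicontinuity, for arbitrary $\mathcal F$ and any infinite Polish range space.

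The proof in \cite{Ots} is the only earlier one that we know in this generality. Its sufficiency part starts from a realization lemma of Hoover and Keisler \cite[Lemma~4.4]{HK}. It then treats closedness, compactness and closed graphs by three limit arguments, which rest on the theory of Young measures and normal integrands \cite[Theorems~2.1--2.3]{Bal}. The last of these also needs measurability theorems for correspondences and a passage to the completion of $\mathcal F$. The necessity part uses a decomposition into atomless and atomic parts, an extension of Lyapunov's theorem, and \cite[Lemma~7]{HSS}.

Our proof takes none of these results as an input. We place the transition probabilities in a Hilbert space, where conditioning is an orthogonal projection. Those concentrated on prescribed closed subsets of a compactification form a bounded closed convex set, hence a weakly compact one, \emph{whether or not the closed sets vary measurably}. A single identity, \eqref{eq:key} below, then yields all four regularity properties, and it yields the closed graph property without the compact domination assumed in \cite{Ots}. In the necessity part, Bessel's inequality replaces both the decomposition and Lyapunov's theorem. The realization of transition probabilities is proved directly from the definition of nowhere equivalence.

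Several ingredients are borrowed. From \cite{Ots} we keep the plan of deducing regularity from realization given $\mathcal F$, the use of a compact space containing the range, and the $n$-point test correspondences. Lemma~\ref{lem:split} is Maharam's lemma \cite{Mah} (see also \cite[331B]{Fre} and \cite[Lemma~2]{Del}), and we prove it by Lindenstrauss's extreme point method \cite{Lin}; related Lyapunov-type results for conditional expectations are in \cite{AS}. The realization statement is due to \cite{HK}, and the last step of our necessity proof reproves an implication from \cite[Lemma~7]{HSS}. Saldi and Y\"uksel \cite{SY} describe the weak topology of stochastic kernels through a Hilbert space embedding, and Lemma~\ref{lem:top} is a result of the same kind. The use of convexity to pass from weak to pointwise convergence is classical; see \cite[Section~1.4]{AC}. Our contribution is to reduce the theorem to these elementary arguments.

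Section~\ref{sec:basics} fixes notation and proves Maharam's lemma. The theorem is stated in Section~\ref{sec:rcd} and proved in Section~\ref{sec:proof}.

\section{Basics}
\label{sec:basics}

We fix a complete atomless probability space $(T,\mathcal T,\lambda)$, an arbitrary sub-$\sigma$-algebra $\mathcal F\subseteq\mathcal T$, and a Polish space $X$. The letter $\mathcal G$ always stands for a sub-$\sigma$-algebra of $\mathcal F$.

A correspondence $F:T\rightrightarrows X$ has nonempty values. We call it \emph{$\mathcal F$-measurable} if its graph $\operatorname{Gr}(F)$ lies in $\mathcal F\otimes\mathcal B(X)$, and \emph{closed-valued} or \emph{compact-valued} if almost all its values are closed or compact. A \emph{selection} of $F$ is a map $f:T\to X$ with $f(t)\in F(t)$ a.e.

Let $\mathcal M(X)$ be the space of Borel probability measures on $X$ under weak convergence. We write $\mathcal R^{\mathcal G}(X)$ for the set of \emph{transition probabilities} $\kappa:T\to\mathcal M(X)$ such that $\kappa(\cdot,B)$ is $\mathcal G$-measurable for all Borel $B$. Two of them are identified when they agree a.e. The \emph{weak topology} of $\mathcal R^{\mathcal G}(X)$ is generated by the functionals
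\[
I_c(\kappa):=\int_T\int_X c(t,x)\,\kappa(t,dx)\,d\lambda(t),
\]
where $c$ is bounded and \emph{$\mathcal G$-Carath\'eodory}, that is, $\mathcal G$-measurable in $t$ and continuous in $x$.

Besides basic measure-theoretic probability, we use the following textbook facts.
\begin{itemize}
\item In a Hilbert space, the weak and norm closures of a convex set coincide (Mazur). A bounded closed convex set is weakly compact and, if nonempty, has an extreme point (Krein--Milman). A bounded orthogonal sequence tends weakly to $0$ (Bessel). See \cite[Chapters~I and~V]{Con}.
\item A Polish space is homeomorphic to a Borel subset of a compact metric space $K$, and Borel isomorphic to a Borel subset of $\{0,1\}^{\mathbb N}$. The space $\mathcal M(K)$ is compact and metrizable, and its Borel $\sigma$-algebra is generated by the maps $m\mapsto m(B)$. On a Polish space, $m_n\to m$ weakly if and only if $\liminf_n m_n(O)\ge m(O)$ for all open $O$ (portmanteau theorem). See \cite[Sections~4, 15 and~17]{Kec}.
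\end{itemize}

\begin{definition}[\cite{HSS}]
We say that $\mathcal T$ is \emph{nowhere equivalent} to $\mathcal F$, or that NE holds, if every $D\in\mathcal T$ of positive measure has a $\mathcal T$-measurable subset that is not equal, up to a null set, to $D\cap A$ for any $A\in\mathcal F$.
\end{definition}

For every $D\in\mathcal T$ we have
\begin{equation}\label{eq:pos}
\lambda(D\mid\mathcal F)>0\quad\text{a.e.\ on }D,
\end{equation}
because $N=\{\lambda(D\mid\mathcal F)=0\}$ satisfies $\lambda(D\cap N)=\int_N\lambda(D\mid\mathcal F)\,d\lambda=0$.

\begin{lemma}\label{lem:split}
Assume NE. If $D\in\mathcal T$ and $h$ is $\mathcal F$-measurable with $0\le h\le\lambda(D\mid\mathcal F)$ a.e., then $\lambda(E\mid\mathcal F)=h$ for some $\mathcal T$-measurable $E\subseteq D$.
\end{lemma}

\begin{proof}
The set
\[
U:=\{u\in L^2(\lambda):\ 0\le u\le\mathbf 1_D,\ \mathbb E[u\mid\mathcal F]=h\}
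\]
is bounded, closed and convex, and it contains $\mathbf 1_Dh/\lambda(D\mid\mathcal F)$, where $0/0:=0$. Let $u$ be an extreme point of $U$. It suffices to show that $u$ is an indicator function. If it is not, then $A:=\{\varepsilon\le u\le1-\varepsilon\}$ has positive measure for some $\varepsilon>0$. For any $\mathcal T$-measurable $B\subseteq A$, the function
\[
v:=\mathbf 1_B\,\lambda(A\mid\mathcal F)-\mathbf 1_A\,\lambda(B\mid\mathcal F)
\]
satisfies $|v|\le\mathbf 1_A$ and $\mathbb E[v\mid\mathcal F]=0$. Thus $u\pm\varepsilon v\in U$, which forces $v=0$. By \eqref{eq:pos}, this gives $B=A\cap\{\lambda(B\mid\mathcal F)>0\}$ up to a null set. As $B$ was arbitrary, NE fails on $A$, a contradiction.
\end{proof}

\section{Regular conditional distributions of correspondences}
\label{sec:rcd}

The \emph{regular conditional distribution} of a $\mathcal T$-measurable map $f:T\to X$ given $\mathcal G$ is the unique $\mu^{f\mid\mathcal G}\in\mathcal R^{\mathcal G}(X)$ with $\mu^{f\mid\mathcal G}(\cdot,B)=\lambda(f\in B\mid\mathcal G)$ for all Borel $B$. For a correspondence $F$, put
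\[
\mathcal R_F^{(\mathcal T,\mathcal G)}:=\{\mu^{f\mid\mathcal G}:\ f\text{ is a $\mathcal T$-measurable selection of }F\}.
\]
Apart from its last sentence, the following is \cite[Theorem~3]{Ots}.

\begin{theorem}\label{thm:main}
Let $X$ be an infinite Polish space. Each of the following properties, required for all sub-$\sigma$-algebras $\mathcal G\subseteq\mathcal F$, is equivalent to NE.
\begin{description}
\item[B1] $\mathcal R_F^{(\mathcal T,\mathcal G)}$ is convex whenever $F:T\rightrightarrows X$ is $\mathcal F$-measurable and closed-valued.
\item[B2] $\mathcal R_F^{(\mathcal T,\mathcal G)}$ is weakly closed in $\mathcal R^{\mathcal G}(X)$ whenever $F:T\rightrightarrows X$ is $\mathcal F$-measurable and closed-valued.
\item[B3] $\mathcal R_F^{(\mathcal T,\mathcal G)}$ is weakly compact whenever $F:T\rightrightarrows X$ is $\mathcal F$-measurable and compact-valued.
\item[B4] The correspondence $H(z):=\mathcal R_{G_z}^{(\mathcal T,\mathcal G)}$ has a closed graph in $Z\times\mathcal R^{\mathcal G}(X)$ whenever $Z$ is a metric space and $G:T\times Z\rightrightarrows X$ is a closed-valued correspondence such that
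\begin{enumerate}[label=\textup{(\alph*)}]
\item each $G_z:=G(\cdot,z)$ is $\mathcal F$-measurable;
\item each $G(t,\cdot)$ has a closed graph in $Z\times X$;
\item some $\mathcal F$-measurable compact-valued $F:T\rightrightarrows X$ satisfies $G(t,z)\subseteq F(t)$ for all $t$ and $z$.
\end{enumerate}
\item[B5] Every $\kappa\in\mathcal R^{\mathcal G}(X)$ equals $\mu^{g\mid\mathcal G}$ for some $\mathcal T$-measurable $g:T\to X$.
\end{description}
The equivalence remains true if hypothesis \textup{(c)} is deleted from B4.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Proof of the sufficiency part of Theorem~\ref{thm:main}}

We begin with the Hilbert space and two lemmas about it. NE is not assumed until after these lemmas.

Regard $X$ as a Borel subspace of a compact metric space $K$. A bar will denote closure in $K$. Choose $\varphi_1,\varphi_2,\ldots\in C(K)$ with dense linear span and $\|\varphi_j\|_\infty\le2^{-j}$. The map $m\mapsto(\int\varphi_j\,dm)_j$ from the compact space $\mathcal M(K)$ to $\ell^2$ is affine, continuous and injective. It therefore identifies $\mathcal M(K)$ with a norm-compact convex subset of $\ell^2$.

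Let $L:=L^2(T,\mathcal T,\lambda;\ell^2)$, and let $L_{\mathcal G}$ be the closed subspace of elements with a $\mathcal G$-measurable version. Then
\begin{align*}
\mathcal R^{\mathcal G}(K)&=\{\kappa\in L_{\mathcal G}:\ \kappa(t)\in\mathcal M(K)\text{ a.e.}\},\\
\mathcal R^{\mathcal G}(X)&=\{\kappa\in\mathcal R^{\mathcal G}(K):\ \kappa(t,X)=1\text{ a.e.}\}.
\end{align*}
For a $\mathcal G$-measurable version the exceptional sets belong to $\mathcal G$, so completeness of $\mathcal G$ is not needed. The orthogonal projection $P_{\mathcal G}$ of $L$ onto $L_{\mathcal G}$ is coordinatewise conditional expectation. Writing $\delta_f(t)$ for the Dirac measure at $f(t)$, we thus have, for every $\mathcal T$-measurable $f:T\to X$,
\begin{equation}\label{eq:proj}
\mu^{f\mid\mathcal G}=P_{\mathcal G}\delta_f=P_{\mathcal G}\mu^{f\mid\mathcal F}.
\end{equation}

\begin{lemma}\label{lem:top}
The weak topology of $\mathcal R^{\mathcal G}(X)$ is the one induced by the weak topology of $L$.
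\end{lemma}

\begin{proof}
If $h\in L_{\mathcal G}$ is bounded, then $\langle h,\cdot\rangle=I_c$ on $\mathcal R^{\mathcal G}(X)$ for the bounded $\mathcal G$-Carath\'eodory function $c(t,x)=\sum_jh_j(t)\varphi_j(x)$. Such $h$ are dense in $L_{\mathcal G}$, and $\mathcal R^{\mathcal G}(X)$ is a bounded subset of $L_{\mathcal G}$. Hence these functionals generate the induced topology.

It remains to show that every $I_c$ is continuous in the induced topology. Since $c$ may be replaced by $-c$, it suffices to show that each set $Q:=\{\kappa\in\mathcal R^{\mathcal G}(X):I_c(\kappa)\le r\}$ is closed in it. Let $\kappa\in\mathcal R^{\mathcal G}(X)$ lie in the weak closure of $Q$ in $L$. As $Q$ is convex, $\kappa$ is the norm limit of a sequence $\kappa_n\in Q$. Along a subsequence, $\kappa_n(t)\to\kappa(t)$ in $\mathcal M(K)$ for a.e.\ $t$. The open subsets of $X$ are the traces of those of $K$, so the convergence holds in $\mathcal M(X)$ by the portmanteau theorem. Dominated convergence gives $I_c(\kappa)\le r$.
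\end{proof}

\begin{lemma}\label{lem:key}
Let $C=(C(t))_{t\in T}$ be any family of closed subsets of $K$, and put
\[
S(C):=\{\kappa\in\mathcal R^{\mathcal F}(K):\ \kappa(t,C(t))=1\text{ for a.e.\ }t\}.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item The sets $S(C)$ and $P_{\mathcal G}S(C)$ are convex and weakly compact in $L$.
\item Assume B5. If $F:T\rightrightarrows X$ is $\mathcal F$-measurable and $F(t)=C(t)\cap X$ a.e., then
\begin{equation}\label{eq:key}
\mathcal R_F^{(\mathcal T,\mathcal G)}=\mathcal R^{\mathcal G}(X)\cap P_{\mathcal G}S(C).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $t$, the set $\{m\in\mathcal M(K):m(C(t))=1\}$ is convex, and it is closed in $\ell^2$ by the portmanteau theorem. A norm-convergent sequence in $L$ has an a.e.\ convergent subsequence, so the bounded convex set $S(C)$ is norm closed. It is therefore weakly compact. The map $P_{\mathcal G}$ is linear and weakly continuous, so it preserves convexity and weak compactness.

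(ii) Let $f:T\to X$ be $\mathcal T$-measurable. For $W\in\mathcal F\otimes\mathcal B(X)$ with sections $W_t$,
\[
\lambda\{t:(t,f(t))\in W\}=\int_T\mu^{f\mid\mathcal F}(t,W_t)\,d\lambda(t),
\]
since both sides are probability measures in $W$ and they agree on rectangles. Taking $W=\operatorname{Gr}(F)$ shows that
\begin{equation}\label{eq:sel}
f\text{ is a selection of }F\iff\mu^{f\mid\mathcal F}\in S(C).
\end{equation}
Together with \eqref{eq:proj}, this gives the inclusion $\subseteq$ in \eqref{eq:key}.

Conversely, let $\kappa\in S(C)$ and suppose that $\nu:=P_{\mathcal G}\kappa$ lies in $\mathcal R^{\mathcal G}(X)$. Conditional expectation preserves integrals, so the measures $\int_T\kappa(t,\cdot)\,d\lambda$ and $\int_T\nu(t,\cdot)\,d\lambda$ on $K$ give the same integral to every $\varphi_j$. They are thus equal, and so $\kappa(t,X)=1$ a.e. By B5, $\kappa=\mu^{f\mid\mathcal F}$ for some $f$. This $f$ is a selection of $F$ by \eqref{eq:sel}, and $\nu=\mu^{f\mid\mathcal G}$ by \eqref{eq:proj}.
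\end{proof}

\begin{proof}[Proof of NE $\Rightarrow$ B5]
Since $\mathcal R^{\mathcal G}(X)\subseteq\mathcal R^{\mathcal F}(X)$, by \eqref{eq:proj} we may take $\mathcal G=\mathcal F$. Only the Borel structure of $X$ matters here, so in this proof we regard $X$ as a Borel subset of $\{0,1\}^{\mathbb N}$. For a finite binary word $w$, let $[w]$ be the set of sequences that begin with $w$.

Given $\kappa\in\mathcal R^{\mathcal F}(X)$, we define sets $D_w\in\mathcal T$ with
\[
\lambda(D_w\mid\mathcal F)=\kappa(\cdot,[w]).
\]
Start with $D_\emptyset:=T$. Given $D_w$, obtain $D_{w0}\subseteq D_w$ from Lemma~\ref{lem:split} with $h=\kappa(\cdot,[w0])$, and put $D_{w1}:=D_w\setminus D_{w0}$. These nested partitions define a $\mathcal T$-measurable map $g:T\to\{0,1\}^{\mathbb N}$ with $g^{-1}([w])=D_w$. For each $A\in\mathcal F$, the identity
\[
\lambda(A\cap g^{-1}(B))=\int_A\kappa(t,B)\,d\lambda(t)
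\]
holds for all $B=[w]$, hence for all Borel $B$. In particular $g(t)\in X$ a.e. After a change on a null set, $g$ maps into $X$ and $\mu^{g\mid\mathcal F}=\kappa$.
\end{proof}

\begin{proof}[Proof of B5 $\Rightarrow$ B1, B2, B3]
Apply Lemma~\ref{lem:key} with $C(t)=\overline{F(t)}$. By \eqref{eq:key}, $\mathcal R_F^{(\mathcal T,\mathcal G)}$ is the intersection of the convex set $\mathcal R^{\mathcal G}(X)$ with a weakly compact convex subset of $L$. In view of Lemma~\ref{lem:top}, this proves B1 and B2.

If $F$ is compact-valued, then $C(t)\subseteq X$ a.e., so $S(C)\subseteq\mathcal R^{\mathcal F}(X)$. By B5 and \eqref{eq:proj}, $P_{\mathcal G}S(C)\subseteq\mathcal R^{\mathcal G}(X)$. Hence $\mathcal R_F^{(\mathcal T,\mathcal G)}=P_{\mathcal G}S(C)$, which proves B3.
\end{proof}

\begin{proof}[Proof of B5 $\Rightarrow$ B4, without hypothesis \textup{(c)}]
Let $(z,\nu)\in Z\times\mathcal R^{\mathcal G}(X)$ lie in the closure of the graph of $H$. Let $V_n$ be the open ball of radius $1/n$ about $z$, and put
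\[
C_n(t):=\overline{\bigcup_{z'\in V_n}G(t,z')},\qquad C(t):=\bigcap_nC_n(t).
\]
Every point of $C(t)\cap X$ is a limit of points $x_n\in G(t,z_n)$ with $z_n\in V_n$. So (b) gives $C(t)\cap X=G(t,z)$.

For $z'\in V_n$, \eqref{eq:key} gives $H(z')\subseteq P_{\mathcal G}S(\overline{G_{z'}})\subseteq P_{\mathcal G}S(C_n)$. The last set is weakly closed, so it contains $\nu$. Thus the sets
\[
\{\kappa\in S(C_n):\ P_{\mathcal G}\kappa=\nu\},\qquad n=1,2,\ldots,
\]
are nonempty, weakly compact and decreasing. They have a common point, which lies in $\bigcap_nS(C_n)=S(C)$. Hence $\nu\in P_{\mathcal G}S(C)$, and \eqref{eq:key}, applied to $G_z$ and $C$, gives $\nu\in H(z)$.
\end{proof}

\subsection{Proof of the necessity part of Theorem~\ref{thm:main}}

Let $n\ge2$. As $X$ is infinite, it contains distinct points $x_1,\ldots,x_n$. Let $F$ be the constant correspondence $\{x_1,\ldots,x_n\}$, and let $\rho$ be the constant transition probability $\frac1n\sum_i\delta_{x_i}$. We show that each of B1--B5 implies
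\begin{equation}\label{eq:unif}
\rho=\mu^{f\mid\mathcal F}\quad\text{for some $\mathcal T$-measurable }f:T\to X,
\end{equation}
and that NE follows once \eqref{eq:unif} holds for every $n$.

\begin{proof}[Proof that each of B1--B5 implies \eqref{eq:unif}]
For B5 this is immediate. For B1, note that $\rho$ is the average of the conditional distributions of the $n$ constant selections of $F$.

Each of B2, B3 and B4 implies that $\mathcal R_F^{(\mathcal T,\mathcal F)}$ is weakly closed. For B3, this is because the weak topology is Hausdorff, by Lemma~\ref{lem:top}. For B4, take $Z=\{z\}$ and $G_z=F$, so that (a)--(c) hold. It therefore suffices to show that $\rho$ lies in the closure of $\mathcal R_F^{(\mathcal T,\mathcal F)}$.

The atomless space $(T,\mathcal T,\lambda)$ carries a random variable that is uniform on $[0,1]$. Its base-$n$ digits yield independent selections $f_1,f_2,\ldots$ of $F$, each uniform on $\{x_1,\ldots,x_n\}$. The $\ell^2$-valued variables $\delta_{f_k}-\rho$ are independent, uniformly bounded and of mean zero. They form a bounded orthogonal sequence in $L$, so $\delta_{f_k}\to\rho$ weakly in $L$. By \eqref{eq:proj} and Lemma~\ref{lem:top},
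\[
\mu^{f_k\mid\mathcal F}=P_{\mathcal F}\delta_{f_k}\longrightarrow P_{\mathcal F}\rho=\rho\quad\text{in }\mathcal R^{\mathcal F}(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof that \eqref{eq:unif} for every $n$ implies NE]
Let $D\in\mathcal T$ be such that each of its $\mathcal T$-measurable subsets has the form $D\cap A$ with $A\in\mathcal F$, up to a null set. We must show that $\lambda(D)=0$. Take $f$ as in \eqref{eq:unif}, and choose $A_i\in\mathcal F$ with $D\cap\{f=x_i\}=D\cap A_i$ up to a null set. Then
\[
\mathbf 1_{A_i}\,\lambda(D\mid\mathcal F)=\lambda(D\cap A_i\mid\mathcal F)\le\lambda(f=x_i\mid\mathcal F)=\frac1n .
\]
The sets $A_1,\ldots,A_n$ cover almost all of $D$, so $\lambda(D\mid\mathcal F)\le1/n$ a.e.\ on $D$. This holds for every $n$, and \eqref{eq:pos} gives $\lambda(D)=0$.
\end{proof}

\end{document}
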